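# Sample Complexity of Discrete-State Diffusion Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Srikanth, Gaur and Aggarwal (2026) bound the KL error of a discrete-state diffusion model trained by stochastic gradient descent (SGD) under a Polyak–Łojasiewicz condition. They conclude that $\widetilde{\mathcal O}(\epsilon^{-2})$ samples per time step suffice for a sufficiently expressive network. We give a short, self-contained proof. The sampler's error is controlled by the population score entropy, and SGD on fresh samples reduces that same quantity, so no generalization bound is needed. The argument consists of three elementary lemmas and has explicit constants. With a different learning rate it gives $\widetilde{\mathcal O}(\epsilon^{-1})$ samples. We also make the expressivity hypothesis precise: the stated width $(S-1)d$ represents every score when the depth is large enough, but the theorem fails if only the width is assumed.

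## 1 Introduction

Discrete-state diffusion models generate text, graphs and biological sequences by reversing a Markov chain that turns data on $[S]^d$ into noise. The reverse rates depend on ratios of probabilities, called scores, which are learned from samples. Early convergence analyses took the accuracy of the learned scores as given. Srikanth, Gaur and Aggarwal (2026), henceforth SGA, bound the error in terms of the number of samples consumed by SGD.

Their proof starts from a Girsanov identity and converts the score entropy into a squared Euclidean error. That error is split into approximation, statistical, optimization and clipping parts, with an empirical risk minimizer as an intermediate point. Quadratic growth and a Lipschitz constant of the network convert the statistical and optimization parts back into differences of score entropies. These are bounded by a Rademacher argument and an SGD recursion. Since the proof begins and ends with the same loss, we ask:

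> *Can the guarantee be proved by working with the population score entropy throughout?*

It can. Our contributions are as follows.

- **A three-lemma proof.** One derivative bounds the KL error by the score entropy. One scalar identity separates off the discretization error. One recursion bounds the loss of the last SGD iterate. We need no path measures, quadrature estimates, empirical minimizers, Rademacher complexities or distances between parameters. Beyond calculus and convexity, the main proof uses only Hoeffding's lemma and Markov's inequality.
- **A sharper statement.** The bound holds for any architecture, with an additive approximation term. One of SGA's two discretization terms disappears, as does their explicit network-size factor.

Two points in the original statement need interpretation. First, we take "sufficient expressivity" to mean zero approximation error, which is how SGA use it. Appendix B shows that this is attainable at their width, and that the theorem is false under the width inequality alone. Second, their theorem leaves the learning rate unspecified, and we specify it.

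## 2 Related Work

### 2.1 Convergence of Discrete-state Diffusion Models

The continuous-time framework is due to Campbell et al. (2022), and the score entropy to Lou et al. (2024). Chen and Ying (2024) and Zhang et al. (2025) prove KL bounds by a change of path measure. We use the sampler of Zhang et al. and reproduce their translation argument for bounding the score. Our inequality (9) plays the role of their relaxed triangle inequality. Liang et al. (2025) replace Girsanov's theorem by a differential inequality; see also Kumar and Deb (2026). Lemma 1 is this known bound, for which we include a direct proof.

### 2.2 Sample Complexity and Optimization

We know of no proof of SGA's theorem other than the original. Rates of order $1/n$ in KL divergence are known for other estimators, including empirical risk minimizers (Wakasugi and Suzuki, 2025) and thresholded counts (Cho and Wu, 2026). These results do not cover SGD iterates.

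The closest work in approach is Gaur et al. (2026). They analyze online SGD directly on the population loss for continuous conditional diffusions, and obtain bounds in expectation. The descent analysis under the Polyak–Łojasiewicz (PL) condition is standard (Karimi et al., 2016). Lemma 3 is a constant-step version of the moment generating function argument of Madden et al. (2021), which builds on Harvey et al. (2019). Our contribution is to show that these elementary tools, joined by Lemma 2, prove the whole theorem.

**Notation.** Let $\mathcal X=[S]^d$ with $S\ge2$, and let $\pi$ be the uniform law on $\mathcal X$. We write $x\sim y$ when $x$ and $y$ differ in exactly one coordinate, and $\sum_{x\sim y}$ runs over ordered pairs. Each state has $m=(S-1)d$ neighbors, and $\lambda=m/S$. For $a,u>0$ put
$$D(a\|u)=a\log(a/u)-a+u\ \ge 0.$$
For positive vectors, $D$ is summed over entries.

## 3 Preliminaries and Problem Formulation

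### 3.1 Forward process

Each coordinate is resampled uniformly at rate one. The marginals start from $q_0=p_{\rm data}$ and satisfy
$$\partial_tq_t(x)=\frac1S\sum_{y:\,y\sim x}\bigl(q_t(y)-q_t(x)\bigr).\tag{1}$$
Identifying $[S]$ with $\mathbb Z/S\mathbb Z$, we equivalently have
$$q_t(x)=\mathbb E\,p_{\rm data}(x-Z_t),\tag{2}$$
where $Z_t$ has independent coordinates with law $e^{-t}\delta_0+(1-e^{-t})\mathrm{Unif}[S]$. The score is $s_t(x,y)=q_t(y)/q_t(x)$ for $y\sim x$. We write $s_t(x)\in\mathbb R^m$ for the vector of these ratios.

### 3.2 Reverse process

Let $T=Kh$. For $0\le k<K$, put $\tau_k=(k+1)h$ and $I_k=[kh,\tau_k]$. Given estimates $\hat s_k$ of $s_{\tau_k}$, the sampler starts from $\pi$. For $k=K-1,\dots,0$, it runs for time $h$ the chain that jumps from $x$ to $y\sim x$ at rate $\hat s_k(x,y)/S$. Uniformization simulates this chain exactly. Its law after elapsed time $t$ is $p_t$.

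### 3.3 Problem formulation

A network of width $W$ and depth $L$ defines maps $\bar s_{\theta,k}:\mathcal X\to(0,\infty)^m$ for $\theta\in\Theta$. The population loss at step $k$ is
$$\mathcal L_k(\theta)=\frac1h\int_{I_k}\mathbb E_{x\sim q_t}D\bigl(s_{\tau_k}(x)\,\|\,\bar s_{\theta,k}(x)\bigr)\,dt,\qquad \mathcal L_k^*=\min_{\theta\in\Theta}\mathcal L_k(\theta).$$
This is SGA's loss, divided by $h$ so that their single-sample gradient
$$g_k(\theta;x)=\nabla_\theta D\bigl(s_{\tau_k}(x)\,\|\,\bar s_{\theta,k}(x)\bigr),\qquad t\sim\mathrm{Unif}(I_k),\quad x\sim q_t,$$
is unbiased. As in their analysis, the regression target is the true score. Appendix C discusses other targets.

For each $k$, SGD starts from a fixed point and makes $n_k\ge1$ updates $\theta\leftarrow\theta-\eta_k g_k(\theta;x)$, each with a fresh sample. Call the last iterate $\hat\theta_k$. The estimate $\hat s_k$ is $\bar s_{\hat\theta_k,k}$ clipped entrywise to $[1/C,C]$. The goal is to bound $D_{\rm KL}(p_{\rm data}\|p_T)$ with high probability.

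The network class is *sufficiently expressive* if it contains each $s_{\tau_k}$, that is, if $\mathcal L_k^*=0$ for all $k$.

## 4 Assumptions

We use SGA's three assumptions. As is implicit in their use of the descent inequality, the SGD iterates and the segments joining consecutive iterates lie in $\Theta$.

**Assumption 1 (PL condition).** There is $\mu>0$ such that $\frac12\|\nabla\mathcal L_k(\theta)\|^2\ge\mu(\mathcal L_k(\theta)-\mathcal L_k^*)$ for all $k$ and $\theta\in\Theta$.

**Assumption 2 (Smoothness and bounded variance).** Each $\nabla\mathcal L_k$ is $\beta$-Lipschitz on $\Theta$, and $\mathbb E\|g_k(\theta;x)-\nabla\mathcal L_k(\theta)\|^2\le\sigma^2$ for all $\theta\in\Theta$.

**Assumption 3 (Bounded initial score).** The law $p_{\rm data}$ has full support, and $1/B\le s_0(x,y)\le B$ for all $x\sim y$.

Decreasing $\mu$ if necessary, we take $\mu\le\beta$. The clipping level is any $C\ge B$; SGA use $C=3B/2$. Let $\Delta$ be the largest initial value of $\mathcal L_k-\mathcal L_k^*$.

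On a finite state space, bounded variance implies bounded noise. By (2), every state is sampled with probability at least $p_{\min}=\min_xp_{\rm data}(x)$. Hence
$$\|g_k(\theta;x)-\nabla\mathcal L_k(\theta)\|\le G\qquad\text{for all }k,\theta,x\tag{3}$$
holds with $G=\sigma/\sqrt{p_{\min}}$. So (3) is not an additional assumption. Below, $G$ is any positive constant satisfying (3).

## 5 Theoretical Results

**Theorem 1 (KL guarantee).** *Suppose Assumptions 1–3 hold. For $\gamma\in(0,1)$, set*
$$\ell=\log\frac{2K}{\gamma},\qquad \eta_k=\frac1{\beta\sqrt{2n_k\ell}},\qquad c=\frac{3(\beta\Delta+G^2)}{\mu}.$$
*With probability at least $1-\gamma$,*
$$D_{\rm KL}(p_{\rm data}\|p_T)\le de^{-T}\log S+4B\lambda^2Th+\frac{2C^2}{S}\sum_{k=0}^{K-1}h\left(\mathcal L_k^*+c\sqrt{\frac{\ell}{n_k}}\right).\tag{4}$$
*In particular, for a sufficiently expressive network and $M=C(S-1)d$,*
$$\begin{aligned}D_{\rm KL}(p_{\rm data}\|p_T)\lesssim{}& de^{-T}\log S+C\kappa^2S^2h^2T+\frac{M\lambda Th}{S}\\&+\frac{C^3}{S}\sum_{k=0}^{K-1}h\,\mathcal O\!\left(W^L\Bigl((S-1)d+\frac LW\Bigr)\sqrt{\frac{\log(2K/\gamma)}{n_k}}\right).\end{aligned}\tag{5}$$

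Inequality (5) is the bound of SGA's Theorem 1. There $\kappa^2\ge0$ measures the imbalance of the marginals of $p_{\rm data}$, and its value plays no role here. To pass from (4) to (5), use $\mathcal L_k^*=0$, $B\lambda^2\le M\lambda/S$, $C\ge1$ and $W^L(m+L/W)\ge1$.

**Corollary 1 (Sample complexity).** *Suppose in addition that the network is sufficiently expressive. If*
$$T\ge\log\frac{d\log S}{\epsilon},\qquad h\le\frac{\epsilon S}{M\lambda T},\qquad n_k\ge\frac{c^2C^4T^2\ell}{S^2\epsilon^2},$$
*then $D_{\rm KL}(p_{\rm data}\|p_T)\le7\epsilon$ with probability at least $1-\gamma$. With the learning rate $\eta_k=2\log n_k/(\mu n_k)$ instead, $n_k=\widetilde{\mathcal O}(\epsilon^{-1})$ samples suffice for $T\asymp\log(d\log S/\epsilon)$ and fixed problem constants.*

Thus $\lceil M\lambda T^2/(S\epsilon)\rceil$ time steps are enough. So is SGA's sample size $\widetilde\Omega\bigl(C^6S^{-2}\epsilon^{-2}W^{2L}(m+L/W)^2\bigr)$.

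**On the constants.** The $\mathcal O(\cdot)$ in SGA's bound hides the optimization constants, a uniform bound on the loss, and a worst-case Lipschitz constant $\Lambda$ of $\theta\mapsto\bar s_{\theta,k}(x)$. Ours hides only $c$, which may also depend on the network. The general value $G=\sigma/\sqrt{p_{\min}}$ is exponentially large in $d$. If the unclipped outputs are at least $b_0>0$, the chain rule allows $G=2\Lambda\sqrt m\,(1+B/b_0)$. Appendix C replaces $G$ by $\sigma$ with no further assumption, by splitting the samples among $\mathcal O(\ell)$ runs.

**On optimality.** SGA call the rate $\epsilon^{-2}$ order optimal. That separate claim rests on testing $\mathrm{Bernoulli}(\epsilon)$ against $\mathrm{Bernoulli}(25\epsilon)$. Both laws have variance $\mathcal O(\epsilon)$, so by Chebyshev's inequality $\mathcal O(1/\epsilon)$ samples distinguish them. The example therefore does not obstruct the faster rate.

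## 6 Proof of Theorem 1

We state three lemmas and then combine them. Their complete proofs are in Appendix A. The first bounds the error of the sampler by the score entropy.

**Lemma 1 (Sampling Error).** *For any positive estimates $\hat s_k$,*
$$D_{\rm KL}(p_{\rm data}\|p_T)\le de^{-T}\log S+\frac1S\sum_{k=0}^{K-1}\int_{I_k}\mathbb E_{x\sim q_t}D\bigl(s_t(x)\|\hat s_k(x)\bigr)\,dt.$$

The second replaces this integrand by the one used in training.

**Lemma 2 (Discretization Error).** *Let $\bar s:\mathcal X\to(0,\infty)^m$, and let $\hat s$ be its clipping to $[1/C,C]$. For $t\in I_k$,*
$$\mathbb E_{q_t}D(s_t\|\hat s)\le4Bm\lambda h+2C^2\,\mathbb E_{q_t}D(s_{\tau_k}\|\bar s).$$

The third bounds the population loss after training. Each update uses a fresh sample, so it accounts for statistical and optimization error together.

**Lemma 3 (Training Error).** *If $0<\eta_k\le1/\beta$, then with probability at least $1-e^{-\ell}$,*
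$$\mathcal L_k(\hat\theta_k)-\mathcal L_k^*\le e^{-\mu\eta_kn_k/2}\Delta+\eta_kG^2\Bigl(\frac\beta\mu+2\ell\Bigr).$$

Since $m/S=\lambda$, Lemmas 1 and 2 give
$$D_{\rm KL}(p_{\rm data}\|p_T)\le de^{-T}\log S+4B\lambda^2Th+\frac{2C^2}{S}\sum_{k=0}^{K-1}h\,\mathcal L_k(\hat\theta_k).\tag{6}$$
We have $2\ell\ge1$, so the chosen learning rate is at most $1/\beta$, and $\beta/\mu+2\ell\le4\ell\beta/\mu$. Using $e^{-z}\le1/z$ in Lemma 3,
$$\mathcal L_k(\hat\theta_k)-\mathcal L_k^*\le\frac{2\Delta}{\mu\eta_kn_k}+\frac{4\ell\beta\eta_kG^2}{\mu}=\frac{2\sqrt2\,(\beta\Delta+G^2)}{\mu}\sqrt{\frac\ell{n_k}}.$$
By a union bound, this holds for all $k$ except with probability $Ke^{-\ell}\le\gamma$. Substituting into (6) proves (4). ∎

For Corollary 1, the three terms of (4) are at most $\epsilon$, $4\epsilon$ and $2\epsilon$. The alternative rate $\eta_k=2\log n_k/(\mu n_k)$ is at most $1/\beta$ for large $n_k$. Lemma 3 then bounds the excess loss by
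$$\frac1{n_k}\left(\Delta+\frac{2G^2}{\mu}\Bigl(\frac\beta\mu+2\ell\Bigr)\log n_k\right),$$
and (6) gives the second claim. ∎

## 7 Conclusion

SGA's guarantee follows from an entropy derivative, a scalar identity and an SGD recursion, all expressed in the population score entropy. The network enters only through its approximation error and its optimization constants. The main question left open is which structured distributions admit small networks that both approximate the score and satisfy the PL condition.

# Supplementary Material

Appendix A completes the proof of Theorem 1. Appendices B and C concern its hypotheses and are not used in that proof.

## A Intermediate Lemmas

### A.1 Bounding the Sampling Error

*Proof of Lemma 1.* Put $\rho_t=p_{T-t}$ and $f=q_t/\rho_t$. Both laws are strictly positive. In the interior of $I_k$, with $u=\hat s_k$,
$$-\partial_t\rho_t(x)=\frac1S\sum_{y:\,y\sim x}\bigl(\rho_t(y)u(y,x)-\rho_t(x)u(x,y)\bigr).$$
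Combine this with (1), exchanging $x$ and $y$ in one term of each sum:
$$\begin{aligned}-\frac{d}{dt}D_{\rm KL}(q_t\|\rho_t)&=-\sum_x\partial_tq_t(x)\log f(x)+\sum_xf(x)\,\partial_t\rho_t(x)\\&=\frac1S\sum_{x\sim y}q_t(x)\left[s_t(x,y)\log\frac{f(y)}{f(x)}-u(x,y)\Bigl(\frac{f(y)}{f(x)}-1\Bigr)\right].\end{aligned}$$
The function $z\mapsto s\log z-u(z-1)$ has maximum $D(s\|u)$, attained at $z=s/u$. So the right side is at most $\frac1S\mathbb E_{q_t}D(s_t\|\hat s_k)$.

After integrating over $[0,T]$, it remains to bound $D_{\rm KL}(q_T\|\pi)$. By (2), $q_T$ is a mixture of translates of the law of $Z_T$. Convexity of KL divergence, used twice, gives
$$D_{\rm KL}(q_T\|\pi)\le d\,D_{\rm KL}\bigl(e^{-T}\delta_0+(1-e^{-T})\mathrm{Unif}[S]\,\big\|\,\mathrm{Unif}[S]\bigr)\le de^{-T}\log S.\qquad∎$$

### A.2 Bounding the Discretization Error

*Proof of Lemma 2.* Write $\tau=\tau_k$. Translations preserve adjacency, so (2) and Assumption 3 give $1/B\le s_t\le B$ at all times. By (1), it follows that $\partial_t\log q_t(x)\in[-\lambda,(B-1)\lambda]$. Integrating from $t$ to $\tau$,
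$$\log\frac{s_t(x,y)}{s_\tau(x,y)}\le B\lambda h,\qquad q_t(x)-q_\tau(x)\le\lambda h\,q_t(x).\tag{7}$$
The sum $\sum_{x\sim y}q_t(x)s_t(x,y)=\sum_{x\sim y}q_t(y)=m$ does not depend on $t$. Hence, by (7),
$$\mathbb E_{q_t}D(s_t\|s_\tau)=\sum_{x\sim y}q_t(y)\log\frac{s_t(x,y)}{s_\tau(x,y)}+\sum_{x\sim y}\bigl(q_t(x)-q_\tau(x)\bigr)s_\tau(x,y)\le2Bm\lambda h.\tag{8}$$

For $a>0$ and $b,u\in[1/C,C]$,
$$D(a\|u)=2D(a\|b)+\frac{(b-u)^2}{u}-D\Bigl(a\,\Big\|\,\frac{b^2}{u}\Bigr)\le2D(a\|b)+2C^2D(b\|u).\tag{9}$$
The identity is checked by expanding. The inequality uses $D\ge0$, $1/u\le C$ and the Taylor bound $D(b\|u)\ge(b-u)^2/(2C)$.

Apply (9) entrywise with $(a,b,u)=(s_t,s_\tau,\hat s)$, take expectations, and use (8). Finally, clipping moves each entry of $\bar s$ toward the corresponding entry of $s_\tau$ without passing it. Since $\partial_uD(b\|u)=1-b/u$, this gives $D(s_\tau\|\hat s)\le D(s_\tau\|\bar s)$. ∎

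### A.3 Bounding the Training Error

*Proof of Lemma 3.* Drop the index $k$. At the $i$-th iterate, let $E_i=\mathcal L(\theta_i)-\mathcal L^*$ and $v=\nabla\mathcal L(\theta_i)$, and write the stochastic gradient as $v+\xi$. Smoothness and $\beta\eta\le1$ give
$$\begin{aligned}E_{i+1}&\le E_i-\eta\langle v,v+\xi\rangle+\frac{\beta\eta^2}{2}\|v+\xi\|^2\\&\le E_i-\frac\eta2\|v\|^2-\eta(1-\beta\eta)\langle v,\xi\rangle+\frac{\beta\eta^2}{2}\|\xi\|^2.\end{aligned}\tag{10}$$
Given $\theta_i$, the noise $\xi$ is centered and has norm at most $G$. Hoeffding's lemma states that $\mathbb Ee^Y\le e^{r^2/2}$ when $Y$ is centered and $|Y|\le r$. With $\alpha=1/(2\eta G^2)$, it yields
$$\log\mathbb E\bigl[e^{\alpha E_{i+1}}\mid\theta_i\bigr]\le\alpha E_i-\frac{\alpha\eta}{2}\|v\|^2+\frac{\alpha\eta}{4}\|v\|^2+\frac{\beta\eta}{4}\le\Bigl(1-\frac{\mu\eta}{2}\Bigr)\alpha E_i+\frac{\beta\eta}{4},$$
where the last step is the PL condition. Since $0<1-\mu\eta/2<1$, Jensen's inequality gives
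$$\log\mathbb Ee^{\alpha E_{i+1}}\le\Bigl(1-\frac{\mu\eta}{2}\Bigr)\log\mathbb Ee^{\alpha E_i}+\frac{\beta\eta}{4}.$$
Iterating, $\log\mathbb Ee^{\alpha E_n}\le e^{-\mu\eta n/2}\alpha\Delta+\beta/(2\mu)$. By Markov's inequality, $\alpha E_n$ exceeds this bound by more than $\ell$ with probability at most $e^{-\ell}$. Dividing by $\alpha$ finishes the proof. ∎

## B Expressivity and the Width Condition

SGA derive zero approximation error from $W\ge(S-1)d$. Their interpolation argument spends one hidden unit per input point, and there are $S^d$ input points. We show that the stated width is nevertheless enough at sufficient depth, and that it is not enough by itself.

### B.1 The stated width suffices at large depth

The construction uses the max-min strings of Hanin and Sellke (2017), with a scalar encoding as in Park et al. (2021).

**Lemma 4 (Approximation Error).** *A ReLU network of width $W\ge m=(S-1)d$ with at least $4S^d$ hidden layers can represent any $f:\mathcal X\to\mathbb R^m$ exactly.*

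*Proof.* If $m=1$, then $\mathcal X$ has two points and $f$ is affine. Let $m\ge2$. After a generic invertible linear change of output coordinates, which the last layer undoes, the value $f_1(x)$ determines $f(x)$.

Maintain $m$ registers, each an affine function of the current layer. Since $\mathcal X$ is finite, one unit can preserve a register $v$, by adding a large constant before the ReLU and subtracting it afterwards. If $v$ is preserved and $\varphi$ is affine, one unit can replace another register $a$ by $\max\{a,\varphi(v)\}=\varphi(v)+(a-\varphi(v))_+$. The same holds for the minimum.

Suppose $v$ takes the values $v_1<\dots<v_r$, and we want $a=c_j$ when $v=v_j$. For $j=1,\dots,r$, perform
$$a\leftarrow\min\bigl\{\max\{a,\ c_j+A(v-v_j)\},\ c_j-A(v-v_j)\bigr\}.$$
This sets the value at $v_j$ to $c_j$. For large $A$, it preserves the values at $v_1,\dots,v_{j-1}$. So at most $2S^d$ layers write arbitrary functions of one register into any of the others, in parallel.

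Initialize register $m$ with the injective function $\sum_iS^ix^i$, and use it to write $f_1,\dots,f_{m-1}$. Then use register $1$ to write $f_m$ into register $m$. Any remaining layers preserve all registers. ∎

### B.2 Width alone does not suffice

**Lemma 5.** *Assumptions 1–3 and $W\ge(S-1)d$ do not imply (5).*

*Proof.* Let $S=2$, and let $p_{\rm data}$ be any nonuniform law satisfying Assumption 3. Take one hidden ReLU layer of width $d$. Let $\Theta$ consist of the parameters for which all hidden pre-activations are at most $-1$ on $\mathcal X$ and the output bias $b$ lies in $[1/B,B]^d$. This set is convex and has nonempty interior.

On $\Theta$ the network outputs $b$. Up to a constant, $\mathcal L_k=\sum_i(b_i-a_{k,i}\log b_i)$ for some $a_{k,i}\in[1/B,B]$. Its Hessian in $b$ has eigenvalues in $[B^{-3},B^3]$, and the stochastic gradients are bounded. So Assumptions 1 and 2 hold with $\mu=B^{-3}$ and $\beta=B^3$. An SGD step with $\eta\le1/\beta$ changes only $b$. It replaces $b_i$ by the convex combination $(1-\eta/b_i)b_i+(\eta/b_i)s$ for some $s\in[1/B,B]$, so the iterates stay in $\Theta$.

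The sampler flips each coordinate at a rate that does not depend on the state. Therefore $p_T=\pi$, and the error is $D_{\rm KL}(p_{\rm data}\|\pi)>0$ for all $T$, $h$ and $n_k$. The right side of (5) becomes arbitrarily small on taking $T$ large, then $h$ small, then every $n_k$ large. ∎

Allowing all weights does not give zero approximation error at fixed depth either. The score $s_h$ determines $p_{\rm data}$ smoothly, so for $B>1$ the admissible scores form a family of dimension $S^d-1$. A ReLU network of width $m$ and depth $L$ is a locally Lipschitz function of $\mathcal O(Lm^2)$ parameters. It cannot cover this family when it has fewer than $S^d-1$ parameters.

The hypotheses of Corollary 1 are consistent. Fix a hidden layer consisting of the $S^d$ state indicators, and train the output weights in $[1/B,B]$. The computation in Lemma 5 gives $\beta=B^3$ and $\mu=p_{\min}B^{-3}$, and now $\mathcal L_k^*=0$.

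## C Variants of the Training Procedure

### C.1 A constant that depends only on the variance

We apply the classical median trick (Nemirovsky and Yudin, 1983). Take expectations in (10) and use Assumptions 1 and 2. After $N$ steps with $\eta=1/(\beta\sqrt N)$,
$$\mathbb E\,E_N\le e^{-\mu\eta N}\Delta+\frac{\beta\eta\sigma^2}{2\mu}\le r_N:=\frac{\beta\Delta+\sigma^2}{\mu\sqrt N}.$$
Let $J$ be the least odd integer with $J\ge32\ell$. For $n_k\ge J$, make $J$ independent runs of length $N=\lfloor n_k/J\rfloor$. Call a run good if its excess loss is at most $8r_N$. By Markov's inequality, each run is good with probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ runs are good, except with probability $e^{-J/32}\le e^{-\ell}$.

Use the entrywise median of the $J$ outputs. Consider an entry with target $b$, outputs $u_1,\dots,u_J$ and median $u$. The function $D(b\|\cdot)$ increases away from $b$, so at least $J/2$ runs have $D(b\|u_j)\ge D(b\|u)$. At least $J/4$ of these runs are good. Hence
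$$D(b\|u)\le\frac4J\sum_{j\text{ good}}D(b\|u_j),$$
and the population loss of the median is at most $4\mathcal L_k^*+32r_N$. Lemmas 1 and 2 then give (4), with $4\mathcal L_k^*$ in place of $\mathcal L_k^*$ and with $c$ a universal multiple of $(\beta\Delta+\sigma^2)/\mu$.

### C.2 The running-time target

SGA also write the loss with target $s_t$ in place of $s_{\tau_k}$. The denoising gradient in their Algorithm 1 is unbiased for this version, which we call $\widetilde{\mathcal L}_k$. If the assumptions are placed on $\widetilde{\mathcal L}_k$, then (9) is unnecessary. Lemma 1 and the monotonicity of clipping give
$$D_{\rm KL}(p_{\rm data}\|p_T)\le de^{-T}\log S+\frac1S\sum_{k=0}^{K-1}h\,\widetilde{\mathcal L}_k(\hat\theta_k).$$
For a sufficiently expressive network, (8) gives $\min\widetilde{\mathcal L}_k\le2Bm\lambda h$. Lemma 3 applies to any unbiased gradient with bounded noise, and Appendix C.1 applies to any unbiased gradient with bounded variance. In either case (5) follows.
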